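# Bounding the 1- and 2-Level Cuts of a BDD Product by Counting Pairs of Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory that the BDD package Adiar needs for its Apply operation is governed by cuts that span one or two levels of a Binary Decision Diagram (BDD). Sølvsten and van de Pol bounded these cuts in the unreduced product of two BDDs with a common variable order: for $i \in \{1,2\}$, no $i$-level cut of the output exceeds the product of the inputs' maximum $i$-level cuts.

We give a short, self-contained proof of this theorem. Listing certain input arcs twice turns both values of $i$ into the same counting argument, in which no maximum cut has to be identified.

Separately, we show that their bound of $N+1$ for a BDD with $N$ nodes holds for 1- and 2-level cuts but fails for arbitrary cuts. For those we prove the bound $4N/3+1$, which is attained whenever $3$ divides $N$.

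## 1 Introduction

Binary Decision Diagrams (BDDs) [2] represent Boolean functions as directed acyclic graphs. Their basic operation, Apply, combines two diagrams by a product construction. The BDD package Adiar [6], which builds on work of Arge [1], carries out this construction one level at a time and keeps the unresolved arcs in priority queues. These arcs lie in a cut of the output. Hence, a bound on such cuts tells in advance whether the queues will fit in internal memory.

Sølvsten and van de Pol [4] formalised the relevant cuts as *$i$-level cuts*. Their main theorem [4, Thm. 7] concerns the size $C_{i:f}$ of a maximum $i$-level cut of a BDD $f$. It states that the unreduced output $h$ of Apply on $f$ and $g$ satisfies
$$C_{i:h} \le C_{i:f} \cdot C_{i:g} \qquad \text{for } i \in \{1,2\}.$$

One cannot prove this by projecting a 2-level cut of $h$ onto the inputs, since the same input node may occur on both sides of the cut. The proof in [4] instead compares maximum cuts node by node, through the indegrees and outdegrees in all three diagrams. That comparison needs further cases for arcs that skip a level and for pairs of nodes on different levels (cf. Section 4.1).

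We avoid it by treating the two outgoing arcs of certain input nodes as two copies of their single ingoing arc. After this, only one kind of input arc remains, and it suffices to count pairs of such arcs.

### 1.1 Contributions

In Section 3.1, we prove the product theorem at full strength, for $i=1$ and $i=2$ at once. The proof consists of one injection and one count, and it uses no earlier result.

Section 3.2 is independent of this proof. It concerns the other theorem of [4], which bounds every cut of a BDD with $N$ nodes by $N+1$. We prove this bound for 1- and 2-level cuts without induction, give counterexamples for arbitrary cuts, and prove a corrected bound.

## 2 Preliminaries

### 2.1 Graphs and Cuts

An arc of a directed graph starts at its *tail* and ends at its *head*. A *cut* is a partition $(S,T)$ of the vertices. Its *size* is the number of arcs with tail in $S$ and head in $T$, where parallel arcs are counted separately.

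### 2.2 Binary Decision Diagrams

All BDDs are ordered by $x_0, x_1, \dots$, but they need not be reduced. A *node* $v$ that tests $x_k$ has level $\mathcal{L}(v)=k$ and two outgoing arcs, marked with the bits $0$ and $1$. *Terminals* have level $\infty$ and no outgoing arcs. Following [4], we add a *start vertex* on level $-\infty$ with a single arc to the root. We call this the *root arc* and give it the bit $0$.

Levels strictly increase along arcs, every vertex is reachable from the start vertex, and an arc is determined by its tail and its bit.

The *unreduced output* $h$ of Apply on $f$ and $g$ consists of the pairs $(u,v)$, with $u$ in $f$ and $v$ in $g$, that are reachable from the pair of start vertices. The pair $(u,v)$ has level $\min(\mathcal{L}(u),\mathcal{L}(v))$. Its arc with bit $b$ *moves* each coordinate on that level along the coordinate's own arc with bit $b$. A coordinate on a later level *waits*.

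As in [4, Section 2.2], the construction stops at pairs of terminals, which receive their value from the Boolean operator. We keep these pairs apart even when their values agree. This does not affect the size of any cut in Definition 1, since such a cut has all terminals in $T$.

## 3 Levelised Cuts of a Binary Decision Diagram

**Definition 1** ([4]). Let $i \ge 1$ and $j \in \mathbb{N}$. A cut $(S,T)$ is an *$i$-level cut at $j$* if $S$ contains all vertices of level at most $j$ and $T$ contains all vertices of level at least $j+i$. The largest size of such a cut of $f$, over all $j$, is denoted $C_{i:f}$.

For a fixed $j$, call an arc *crossing* if its tail has level at most $j$ and its head has level greater than $j$. The unique 1-level cut at $j$ counts exactly the crossing arcs. The 2-level cuts at $j$ arise from it by transferring some nodes on level $j+1$ to $S$. Each transferred node trades its ingoing arcs, all of which are crossing, for its two outgoing arcs.

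### 3.1 Levelised Cuts in the Output of Apply

**Lemma 2.** *Fix $j \in \mathbb{N}$ and a vertex $(u,v)$ of $h$. The crossing arcs into $(u,v)$ map injectively to the pairs $(a,e)$ where $a$ is a crossing arc of $f$ into $u$ and $e$ is a crossing arc of $g$ into $v$.*

*Proof.* Given a crossing arc $\alpha$ into $(u,v)$, choose a path from the start vertex that ends with $\alpha$. Let $a$ and $e$ be the last arcs along which the two coordinates move on this path. Their heads are $u$ and $v$. They start no later and end no earlier than $\alpha$, so they are crossing.

If $\alpha$ moves a coordinate, that coordinate's last arc starts on the same level as $\alpha$. If the coordinate waits, its last arc starts earlier. Hence, undoing whichever of $a$ and $e$ starts later (both, in a tie) recovers the tail and the bit of $\alpha$. ∎

**Theorem 3.** *Let $h$ be the unreduced output of Apply on BDDs $f$ and $g$ with a common variable order. Then $C_{i:h} \le C_{i:f}\cdot C_{i:g}$ for $i \in \{1,2\}$.*

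*Proof.* Let $(S,T)$ be any $i$-level cut of $h$ at $j$. Make a list $F$ of the crossing arcs of $f$, writing an arc $i$ times if it is the only arc into a node on level $j+1$, and once otherwise. For $i=1$, the length $|F|$ is the size of the 1-level cut of $f$ at $j$. For $i=2$, it is the size of the cut obtained by transferring those nodes. So $|F| \le C_{i:f}$. Make the list $G$ for $g$ in the same way.

For each of the $|F|\cdot|G|$ pairs of entries, put a coin on the pair of their heads. Every arc from $S$ to $T$ is of one of the following two kinds, and we pay one coin for it.

1. *A crossing arc into a vertex $(u,v) \in T$.* By Lemma 2, this vertex has a coin for each such arc.

2. *For $i=2$, one of the two arcs out of a node $(u,v) \in S$ on level $j+1$.* This node has an ingoing arc, which is crossing. So by Lemma 2, both $u$ and $v$ occur as heads in their lists. One of them is on level $j+1$ and therefore occurs at least twice. Hence, $(u,v)$ has at least two coins.

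The first kind is paid for in $T$ and the second in $S$, so no coin is spent twice. Thus the cut has size at most $|F|\cdot|G| \le C_{i:f}\cdot C_{i:g}$. ∎

As observed in [4], equality holds for $f=x_0$ and $g=x_1$.

The restriction on $i$ is necessary. For $f=x_1$ and $g=x_2$, every cut of either input has size at most $2$. In $h$, let $S$ consist of the start vertex and the two nodes on level $2$. This is an $i$-level cut at $0$ for every $i\ge 3$. It counts the root arc and four arcs to terminals, so its size is $5 > 2\cdot 2$.

### 3.2 Bounding Cuts by the Number of Nodes

Theorem 6 of [4] states that every cut of a BDD with $N$ nodes has size at most $N+1$. A direct count shows that arcs from $T$ back to $S$ are the only obstacle to this bound.

**Proposition 4.** *In a BDD $f$ with $N$ nodes, a cut $(S,T)$ with $k$ arcs from $T$ to $S$ has size at most $\min(N+1+k,\ 4N/3+1)$. In particular, $C_{i:f}\le N+1$ for $i\in\{1,2\}$.*

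*Proof.* We may assume that the start vertex is in $S$, since putting it there neither decreases the size nor increases $k$. Let $c$ be the size of the cut and $s$ the number of nodes in $S$.

Exactly $2s+1$ arcs start in $S$. Every node has an ingoing arc, so at least $s-k$ of these arcs also end in $S$. Hence,
$$c \le s+1+k \le N+1+k.$$
Since $k \le 2(N-s)$, we also get $c \le 2N-s+1$. Adding this inequality twice to $c \le 2s+1$ gives $3c \le 4N+3$.

Finally, in a 1- or 2-level cut no vertex of $S$ is on a later level than a vertex of $T$, so $k=0$. ∎

The bound $4N/3+1$ is attained by the reduced BDD for
$$(x_1\oplus x_2)\wedge(x_3\oplus x_4)\wedge\dots\wedge(x_{2m-1}\oplus x_{2m}).$$
Among the levels $1,\dots,2m$, it has one node on each odd level and two on each even level, so $N=3m$. Let $S$ consist of the start vertex and the $2m$ nodes on even levels. All $4m+1$ arcs that start in $S$ end in $T$.

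This exceeds $N+1$ for every $m \ge 1$, and for $m\ge2$ it does so even without the root arc. So [4, Thm. 6] does not hold for arbitrary cuts. Its application in [4] is unaffected, as that only involves 1- and 2-level cuts.

## 4 Conclusion

For $i \in \{1,2\}$, the product bound on the $i$-level cuts of Apply's unreduced output follows by counting pairs of crossing arcs. The only change to the lists between the two cases is that, for $i=2$, the sole arc into a node on level $j+1$ is written twice.

### 4.1 Related and Future Work

Theorem 3 is due to Sølvsten and van de Pol [4], and theirs is the only earlier proof we know of. Two of our ingredients come from their paper. They pair ingoing arcs to bound the indegree of an output node; Lemma 2 supplies the injection behind this and restricts it to crossing arcs. Our choice of which arcs to repeat reflects their comparison of indegree and outdegree in [4, Prop. 4]. What we add is to read the resulting cut as a list of crossing arcs with repetitions, and to charge an arbitrary output cut to pairs of entries.

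The proof in [4] is brief, but it leaves several steps open. It treats $i=1$ by analogy and does not count the arcs that skip level $j+1$. It bounds the contribution of an output node $(u,v)$ by
$$\max(|\mathit{in}(u)|,|\mathit{out}(u)|)\cdot\max(|\mathit{in}(v)|,|\mathit{out}(v)|),$$
where $\mathit{in}$ and $\mathit{out}$ are the sets of ingoing and outgoing arcs. When a coordinate waits, its factor may exceed what it contributes to the input's cut, so these estimates cannot simply be added. For example, for $f=x_1$ and $g=(x_0\vee x_2)\wedge x_3$ they sum to $8$ on level $1$, whereas $C_{2:f}\cdot C_{2:g}=2\cdot3$.

In our count, neither skipping arcs nor waiting coordinates need a case of their own. We also never need to know which cut of $f$, $g$ or $h$ is a maximum one.

Counting pairs is the classical way to bound a product of BDDs. It gives Bryant's bound on the number of output nodes [2], and the well-known product bound on the width of BDDs that skip no levels (see, e.g., [3]). Later work on Adiar applies levelised cuts to nested sweeps [5].

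The paper [4] also gives variants of the product bound that discount arcs to terminals or apply to zero-suppressed diagrams. We have not treated these, and we leave open whether the same count simplifies them.
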